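\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\game}{\mathsf{G}}
\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathit{err}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}

\title{Horizon-Free Approximate Verification of Nash Equilibria for
Concurrent Stochastic Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Horizon-Free Approximate Verification of Nash Equilibria}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Verifying an equilibria-based property of a concurrent stochastic game (CSG)
means deciding whether some Nash equilibrium has payoffs in a given range.
This is undecidable. The approximate problem, in which incentives and payoffs
are both relaxed by $\eps$, has been solved only for stopping games, and in
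exponential time. We show that it is decidable for all CSGs with reachability
or terminal-reward objectives, with no stopping assumption and no restriction on
strategies. If the numbers of players and of actions per state are fixed, it can
be solved in space polynomial in the size of the game and $1/\eps$. If the game
is also stopping, it can be solved in \emph{time} polynomial in these
quantities, given approximate values of some turn-based zero-sum games, which a
recent algorithm supplies in polynomial time. All three results follow from one
theorem: the absence of an approximate equilibrium with the required payoffs is
witnessed by a piecewise polynomial supermartingale whose number of coefficients
does not depend on how long the game lasts. The equilibria considered need not
remain equilibria after a deviation.
\end{abstract}

\section{Introduction}

Concurrent stochastic games (CSGs) model systems in which several agents act
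simultaneously, under uncertainty and with goals of their own. A basic question
about such a system is how well it can perform when no agent has a reason to
change its behaviour. Kwiatkowska, Norman, Parker and
Santos~\cite{KNPS19,KNPS20} made this question part of probabilistic model
checking. Their \emph{Nash formulae} compare the social welfare of the best
equilibrium with a threshold. They evaluate these formulae by value iteration,
selecting a welfare-optimal equilibrium of a one-shot game in each state, and
they assume that the game is \emph{stopping}: under every profile, all objectives
are eventually settled with probability~1.

Two questions remain. One is whether optimal equilibrium values can be computed
efficiently and with an error guarantee. The other is whether the stopping
assumption is needed at all. Exact answers are out of reach, since the existence
of an equilibrium with constrained payoffs is undecidable~\cite{UW11}, even in
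stopping games. Brice, Henzinger and Thejaswini~\cite{BHT26} recently showed that
an approximate version is decidable for stopping games in exponential time, and
left its decidability for general games open.

The obstacle in both cases is the horizon. An equilibrium can be described by the
payoffs that it promises the players after each history. It is natural to round
these promises to a grid, but this incurs an error at every step. A stopping game
can last for a number of steps exponential in its number of states, so the grid
must be exponentially fine, even for two players with two actions each. Without
the stopping assumption, this analysis gives no grid at all.

In this paper, we give a discretisation whose accuracy is independent of the
horizon. For reachability and terminal-reward objectives it has the following
consequences.
\begin{itemize}
\item The approximate problem is decidable for all CSGs, which answers the
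question of~\cite{BHT26}. For fixed numbers of players and actions per state, it
needs space polynomial in the size of the game and $1/\eps$
(Theorem~\ref{general-thm}).
\item For stopping games with fixed numbers of players and actions per state, it
reduces in time polynomial in the size of the game and $1/\eps$ to approximating
the values of turn-based zero-sum games (Theorem~\ref{stopping-thm}). With the
recent algorithm of~\cite{ACI26} for the latter, the whole procedure takes
polynomial time. This includes discounted games whose discount factor is given in
binary.
\end{itemize}

We discretise proofs that no suitable equilibrium exists, instead of the
equilibria themselves. Such a proof is a function of the state and the promise
that is a supermartingale along every equilibrium. When it is smoothed and then
approximated in a finite-dimensional space, the error in one step is proportional
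to two quantities: the variance of the promise, and the local difference between
the functions attached to the current and next states. We construct a potential
that pays for both. A small multiple of this potential therefore absorbs all the
errors, however many steps are taken.

\startpara{Related work}
The closest result is that of~\cite{BHT26}, which also proves PSPACE-hardness
when the number of players and the accuracy are part of the input. For correlated
equilibria of discounted games, Gan and Majumdar~\cite{GM25} give an
approximation algorithm whose running time is polynomial in the effective horizon
when the number of players is fixed. Describing equilibria by promised payoffs
goes back to Abreu, Pearce and Stacchetti~\cite{APS90}. Supermartingale
certificates are standard in verification~\cite{PJP07}, and smoothing a
supersolution by averaging its translates is Krylov's method of shaking the
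coefficients~\cite{Kry00}. We identify deviating players by the argument of Alon
et al.~\cite{AGH24}. Our computation of punishment values uses Everett's
theorem~\cite{Eve57} and the multiplicative rounding of strategies found
in~\cite{Sol03,FM13}. The main new ingredient is the horizon-free discretisation
of Lemma~\ref{discrete-lem}.

\section{Preliminaries}

Inequalities between vectors are coordinatewise, and a scalar added to a vector
is added to each coordinate. Distances are in the maximum norm $\|\cdot\|$, while
$|\cdot|$ is the Euclidean norm.

\begin{definition}[Concurrent stochastic game]
A \emph{CSG} for players $1,\dots,n$ is a tuple $\game=(S,A,\delta,b)$ where:
\begin{itemize}
\item $S$ is a finite set of states;
\item $A_i(s)$ is a finite non-empty set of actions of player $i$ in state $s$;
\item $\delta(s,a)$ is a rational distribution over $S$ for each
$a\in\prod_i A_i(s)$;
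\item $b\colon S\to[0,1]^n$ assigns rational \emph{labels}, and is constant on
each strongly connected component (SCC) of the transition graph.
\end{itemize}
\end{definition}
We write $m=\max_{i,s}|A_i(s)|$. The transition function is listed explicitly,
with numbers in binary. A \emph{path} is an alternating sequence of states and
action tuples. A \emph{strategy} maps finite paths to distributions over the
available actions. Thus actions are observed, memory is unrestricted and the
players randomise independently. Every infinite path eventually stays in one SCC,
and its \emph{payoff} is $X=\lim_t b(s_t)$. The payoff of a strategy profile
$\sigma$ from $s$ is $\Eset^\sigma_s(X)$.

\begin{definition}[$\eps$-Nash equilibrium]
A profile $\sigma$ is an \emph{$\eps$-NE from $s$} if
$\Eset_s^{\sigma_{-i}[\sigma_i']}(X_i)\le\Eset^\sigma_s(X_i)+\eps$ for every
player $i$ and every strategy $\sigma_i'$ of that player.
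\end{definition}
A state is \emph{absorbing} if it cannot be left. The game is \emph{stopping} if,
from every state and under every profile, an absorbing state is reached with
probability~1.

\begin{example}
The terminal-reward games of~\cite{BHT26} are CSGs in this sense: label each
terminal state with its rewards, of either sign, label the other states with $0$,
and rescale to $[0,1]$. A discounted game with normalised payoffs is a stopping
CSG: after each step, with probability one minus the discount factor, move to an
absorbing state labelled with that step's rewards.
\end{example}

\section{Approximate Verification of Nash Formulae}

A \emph{target} is a set $K\subseteq[0,1]^n$ given by rational lower and upper
bounds on each coordinate and on the sum of the coordinates. For $0<\eps\le1$,
let $\eps^-=(\eps/52n)^4$.

\begin{definition}[Approximate equilibrium problem]
Given a CSG $\game$, a state $\bar s$, a target $K$ and a rational
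$\eps\in(0,1]$:
\begin{itemize}
\item accept if some $\eps^-$-NE from $\bar s$ has payoff in $K$;
\item reject if no $\eps$-NE from $\bar s$ has payoff within distance $\eps$ of
$K$.
\end{itemize}
Either answer is allowed in the remaining cases.
\end{definition}
The problem in~\cite{BHT26} requires acceptance only for exact equilibria. Our
requirement is stronger, and is also informative in games that have none.

\begin{theorem}\label{general-thm}
The approximate equilibrium problem is decidable. For fixed $n$ and $m$, it can
be solved in space polynomial in the input size and $1/\eps$.
\end{theorem}

\begin{theorem}\label{stopping-thm}
Fix $n$ and $m$. For stopping CSGs, the approximate equilibrium problem can be
solved in time polynomial in the input size and $1/\eps$, given approximations to
within $\eps/52$ of the values of $n$ turn-based zero-sum stochastic reachability
games that are constructed in polynomial time.
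\end{theorem}
Asadi, Chatterjee and Ibsen-Jensen~\cite{ACI26} approximate the values of
two-player zero-sum stochastic games with mean-payoff objectives, and hence of
these games, in polynomial time. With their result, the algorithm of
Theorem~\ref{stopping-thm} runs in polynomial time throughout. We use that
preprint nowhere else. The zero-sum computation cannot be avoided, because
turn-based zero-sum stopping games are a special case, in which every $\eps$-NE
has payoff within $\eps$ of the value. A bound on $m$ is also needed under the
exponential time hypothesis, already for one-shot two-player games~\cite{BKW15}.

\startpara{Nash formulae}
Consider a probabilistic Nash formula of~\cite{KNPS20},
\[
\langle\!\langle C_1{:}\cdots{:}C_n\rangle\!\rangle_{\max=?}
\big(\mathtt P[\phi^1_1\,\mathtt U\,\phi^1_2]+\cdots+
\mathtt P[\phi^n_1\,\mathtt U\,\phi^n_2]\big),
\]
where the states satisfying each $\phi^i_j$ are known. Treat each coalition as
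one player. Extend the state to record whether each objective is satisfied,
violated or pending, let $b_i=1$ if objective $i$ is satisfied and $b_i=0$
otherwise, and make the states with no pending objective absorbing. This gives a
CSG with at most $3^n|S|$ states. It is stopping under Assumption~1
of~\cite{KNPS20}. Social cost formulae are handled by replacing $b$ with $1-b$.

Let $\SW_\eps(s)$ be the supremum of the sum of the payoffs over all $\eps$-NE
from $s$, with $\sup\varnothing=-\infty$.

\begin{corollary}
One can compute a value $z$ such that
\[
\SW_{\eps^-}(s)-\eps\ \le\ z\ \le\ \SW_\eps(s)+n\eps .
\]
For fixed numbers of coalitions and of joint actions per coalition and state, the
space bound of Theorem~\ref{general-thm} applies. If the game is also stopping,
so does the time bound of Theorem~\ref{stopping-thm}.
\end{corollary}
\begin{proof}
Try the targets $\{w\in[0,1]^n\mid\sum_iw_i\ge z\}$ for all multiples $z$ of
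$\eps$ in $[0,n]$. Return the largest $z$ accepted, or $-\infty$ if there is
none. \qed
\end{proof}
In~\cite{KNPS20}, a profile is called subgame-perfect if it is an $\eps$-NE from
every \emph{state}. Strategies see the first state of a path, so equilibria from
different states combine into one profile. Provided every state has an $\eps$-NE,
this requirement therefore leaves $\SW_\eps(s)$ unchanged. We do not treat the
stronger requirement of being an equilibrium after every \emph{history}.

\begin{example}
Selecting the best equilibrium of each one-shot game need not give the best
equilibrium overall. Suppose player~1 can stop with payoff $(0.3,0)$, or continue
to a state in which both players choose $L$ or $R$. There, $(L,L)$ gives
$(0.2,1)$, $(R,R)$ gives $(0.5,0.5)$ and the other pairs give $(0,0)$. Backward
induction selects $(L,L)$, so player~1 stops and the welfare is $0.3$. Continuing
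and playing $(R,R)$ is an equilibrium with welfare~$1$.
\end{example}

\section{Model Checking CSGs by Certificates}\label{mc-sect}

We fix an instance $(\game,\bar s,K,\eps)$ and assume that each $\delta(s,a)$ has
at most two successors. This is achieved by inserting a chain of states with no
choices, labelled $b(s)$, after each pair $(s,a)$. The size grows polynomially
and the players gain no information. Let
\[
\eta=1/\lceil 25/\eps\rceil,\qquad \beta=\eta^3/(4n^3),\qquad W=[0,3]^n .
\]
Then $\eps/26\le\eta\le\eps/25$ and $\eps^-\le\beta\eta/(4n)$.

\startpara{Punishment Values}
The \emph{punishment value} of player $i$ in state $s$ is
\[
\mu_i(s)=\inf\nolimits_{\sigma_{-i}}\sup\nolimits_{\sigma_i}
\Eset^\sigma_s(X_i).
\]
The algorithm first computes rationals $\hat\mu_i(s)$ within $\eta$ of these
values (Lemma~\ref{punish-lem}).

\startpara{Moves}
An \emph{outcome} in state $s$ is a pair $\omega=(a,s')$ with
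$\delta(s,a)(s')>0$. A tuple $x=(x_1,\dots,x_n)$ of mixed actions induces a
distribution over outcomes, with expectation $\Eset_x$. We write
$\Eset_x[\,\cdot\mid a_i]$ for the expectation when player $i$ plays $a_i$ and
the others play $x_{-i}$. This is defined even if $x_i(a_i)=0$.

\begin{definition}[Move and floor]
A \emph{move} in $s$ is a pair $(x,\Delta)$, where $\Delta$ maps outcomes to
$\Rset^n$ and $x_i(a_i)\cdot\Eset_x[\Delta_i\mid a_i]=0$ for all $i$ and $a_i$.
The \emph{floor} of $x$ is the vector $\varphi(s,x)$ given by
$\varphi_i(s,x)=\max_{a_i}\Eset_x[\hat\mu_i(s')\mid a_i]$.
\end{definition}
If the players have been promised the payoff vector $w$, the move updates the
promise to $w+\Delta(\omega)$. Each player is then indifferent between the
actions it uses, and $\Eset_x[\Delta]=0$. The floor is approximately what a
player can secure by deviating and then being punished.

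\begin{definition}[Resting states]
$Z$ is the largest set of states in which every $s\in Z$ has a tuple $x^s$ of
mixed actions such that $\varphi(s,x^s)\le b(s)+2\eta$ and, with probability~1
under $x^s$, the next state is in $Z$ and has label $b(s)$.
\end{definition}
The set $Z$ is computed by repeatedly deleting states that violate the condition.
It contains all absorbing states.

\begin{definition}[Certificate]
A \emph{certificate} is a continuous function $B\colon S\times W\to\Rset$ such
that:
\begin{description}
\item[\rm(C0)] $B\ge0$;
\item[\rm(C1)] $B(s,w)\ge\Eset_x[B(s',w+\Delta)]$ for all $s\in S$, $w\in W$ and
moves $(x,\Delta)$ in $s$ with $\varphi(s,x)\le w+\eta$ and
$w+\Delta(\omega)\in W$ for all $\omega$;
\item[\rm(C2)] $B(s,b(s)+e)\ge1$ for all $s\in Z$ and $e\in[0,\eta]^n$;
\item[\rm(C3)] $B(\bar s,w+e)\le1-\beta/2$ for all $w\in K$ and
$e\in[0,\eta]^n$.
\end{description}
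\end{definition}

\startpara{The Search Space}
Let $\kappa(u)=\prod_{j=1}^n\max\{0,1-u_j^2\}^4$, which is three times
continuously differentiable, and let $k_1(u)=\kappa(u/\eta)$ and
$k_2(u)=\kappa(u/4\eta)$. Put $C=c_n\eta^{-3}$, where $c_n\ge1$ is a computable
integer that depends only on $n$ and is fixed in the proof of
Lemma~\ref{discrete-lem}. Let $h$ be the largest number such that $\eta/h$ is an
integer and
\begin{equation}\label{mesh-eqn}
h\le\beta/(160\,n\,C^2|S|^2).
\end{equation}
We call $B$ \emph{simple} if each $B(s,\cdot)$ is a linear combination, with
coefficients in $[-C,C]$, of the functions
\[
1,\quad|w|^2,\quad k_1(w-g),\quad k_2(w-g)
\qquad(g\in h\mathbb Z^n\cap[-1,4]^n).
\]
For fixed $n$, a simple function has $O(|S|^{2n+1}\eps^{-9n})$ coefficients. This
number does not depend on the transition probabilities.

\begin{theorem}\label{cert-thm}
The following hold for every CSG, stopping or not.
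\begin{enumerate}
\item[\rm(a)] If there is a certificate, then no $\eps^-$-NE from $\bar s$ has
payoff in $K$.
\item[\rm(b)] If no $\eps$-NE from $\bar s$ has payoff within $\eps$ of $K$, then
there is a simple certificate.
\end{enumerate}
\end{theorem}

\startpara{Correctness and Complexity}
The algorithm computes $\hat\mu$ and $Z$, and rejects if and only if a simple
certificate exists. Its correctness is Theorem~\ref{cert-thm}, which is proved in
Appendix~\ref{correct-app}. Conditions (C0)--(C3) are linear in the coefficients.
There are infinitely many of them, but for fixed $n$ and $m$ they are indexed by
a bounded number of real parameters. In general we eliminate these parameters. In
a stopping game an exponentially small violation is harmless, so the ellipsoid
method can be used instead. The details are in Appendix~\ref{complexity-app}.

\section{Conclusions}

We have shown that approximate verification of Nash equilibria for reachability
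and terminal-reward objectives needs no stopping assumption. With that assumption
and fixed numbers of players and actions, it is no harder than approximating the
values of turn-based zero-sum games. The degree of the polynomial grows rapidly
with $n$ and $m$, and the method has not been implemented. It computes values and
certificates, but does not efficiently synthesise equilibrium strategies.
Expected cumulative rewards and equilibria after every history are not covered,
and are natural next questions.

\appendix
\section{Correctness of the Model Checking Algorithm}\label{correct-app}

We use the notation of Section~\ref{mc-sect}. We first show that certificates are
sound.

\begin{lemma}\label{sound-lem}
If $B$ is a certificate, then no $\eps^-$-NE from $\bar s$ has payoff in $K$.
\end{lemma}
\begin{proof}
Suppose that $\sigma$ is such an equilibrium. For a finite path $\pi$ from
$\bar s$, let $v(\pi)$ be the expected payoff when $\sigma$ is followed after
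$\pi$. Let $d_i(\pi)$ be the supremum of what player $i$ can obtain after $\pi$
against $\sigma_{-i}$. Write $s$ for the last state of $\pi$ and $x=\sigma(\pi)$.
Then $d\ge v$, $d_i(\pi)\ge\mu_i(s)$, $d(\bar s)\le v(\bar s)+\eps^-$ and
\begin{equation}\label{bellman-eqn}
d_i(\pi)\ge\Eset_x[d_i(\pi\omega)\mid a_i]\qquad\text{for all }a_i\in A_i(s).
\end{equation}
In particular, $\varphi(s,x)\le d(\pi)+\eta$. For an outcome $\omega=(a,s')$,
define
\[
\Delta_i(\omega)=d_i(\pi\omega)-\Eset_x[d_i(\pi\omega')\mid a_i],
\]
where the expectation is over $\omega'$. Then $(x,\Delta)$ is a move with
$\|\Delta\|\le1$. Put $w(\bar s)=d(\bar s)$ and
$w(\pi\omega)=w(\pi)+\Delta(\omega)$. By \eqref{bellman-eqn}, $w-d$ is
non-decreasing along every path, so $w\ge d\ge v\ge0$.

Write $s_t,v_t,w_t$ for the values after $t$ steps under $\sigma$. Each
coordinate of $w_t-v_t$ is a non-negative martingale that starts at most at
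$\eps^-$. Let $T$ be the first time that some coordinate exceeds $\eta$. The
maximal inequality gives $\Pset(T<\infty)\le n\eps^-/\eta\le\beta/4$. Before time
$T$ we have $w_t\le1+\eta$, so (C1) applies. Hence $B(s_t,w_t)$, stopped at $T$,
is a non-negative supermartingale.

Almost surely on $\{T=\infty\}$, we have $v_t\to X$ and $w_t$ converges to some
$w_\infty\in X+[0,\eta]^n$. Let $I$ be the set of states visited infinitely
often. All of them have label $X$. Apply the conditional Borel--Cantelli lemma to
each of the finitely many possible values of $I$. It shows that, almost surely,
the conditional probability of being outside $I$ after the next step tends to
$0$.

For $s\in I$, let $x$ be a limit point of the mixed actions used on visits to
$s$. Under $x$ the next state is in $I$ with probability~1, and
$\varphi(s,x)\le w_\infty+\eta\le b(s)+2\eta$. Thus $I\subseteq Z$. By (C2) and
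continuity, $\liminf_tB(s_t,w_t)\ge1$. Fatou's lemma now gives
$B(\bar s,w_0)\ge1-\beta/4$. Since $w_0\in v(\bar s)+[0,\eta]^n$, this
contradicts (C3). \qed
\end{proof}

For completeness, we need a finite object from which an equilibrium can be built.
Let $Q=(-1,4)^n$.

\begin{definition}
A \emph{plan} from $(s,w)$ is a finite tree whose nodes carry pairs in
$S\times Q$, with $(s,w)$ at the root. An internal node carrying $(t,u)$ has a
move $(x,\Delta)$ in $t$ with $\varphi(t,x)<u+7\eta$. It has one child for each
outcome $\omega=(a,t')$ of positive probability, carrying
$(t',u+\Delta(\omega))$. A leaf carrying $(t,u)$ is a \emph{success} if $t\in Z$
and $\|u-b(t)\|<7\eta$, and a \emph{failure} otherwise. We write $V(s,w)$ for the
supremum of the probability of success over all plans from $(s,w)$.
\end{definition}
All these inequalities are strict, so translating the promises of a plan by a
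small vector gives a plan with at least the same successes. Hence $V(s,\cdot)$ is
lower semicontinuous, and so measurable. Attaching plans to the children of a new
root shows that
\begin{equation}\label{super-eqn}
V(s,u)\ge\Eset_x[V(s',u+\Delta)]
\end{equation}
for every move with $\varphi(s,x)<u+7\eta$ for which $u$ and all
$u+\Delta(\omega)$ lie in $Q$.

A plan that rarely fails is not yet an equilibrium, since a player may steer play
towards a failure without leaving the support of its mixed actions. We use the
following finite version of the theorem of Alon et al.~\cite{AGH24}, and include
their argument.

\begin{lemma}\label{blame-lem}
Let $L$ be a set of leaves of a plan with total probability $p$. There is a map
$f\colon L\to\{1,\dots,n\}$ such that, if any one player $i$ uses any strategy
while the others follow the plan, the probability of reaching a leaf $\pi\in L$
with $f(\pi)\neq i$ is at most $2n\sqrt p$.
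\end{lemma}
\begin{proof}
Consider the finite zero-sum game in which the minimiser chooses $f$, the
maximiser chooses a player $i$ and a pure strategy of $i$ on the tree, and the
payoff is the probability in the statement. By Kuhn's theorem, a mixed strategy
of the maximiser amounts to a distribution over players and a randomised strategy
$\sigma_i'$ for each player $i$.

Let $P(\pi)$ be the probability of $\pi$ under the plan, and let $\ell_i(\pi)$ be
the likelihood ratio of the actions of $i$ along $\pi$ under $\sigma_i'$ relative
to the plan. For $i\ne j$, the product $P(\pi)\ell_i(\pi)\ell_j(\pi)$ is the
probability of $\pi$ when both players deviate, so its sum over $L$ is at
most~$1$. Choose $f(\pi)$ to maximise $\ell_j(\pi)$ over $j$. By Cauchy--Schwarz,
\[
\sum_{\pi\in L,\,f(\pi)\ne i}P(\pi)\ell_i(\pi)\ \le\
\sum_{j\ne i}\sum_{\pi\in L}P(\pi)\sqrt{\ell_i(\pi)\ell_j(\pi)}\ \le\ n\sqrt p .
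\]
By the minimax theorem, some distribution over maps $f$ guarantees $n\sqrt p$.
Assign to each leaf its most probable player under this distribution. If that
player is not $i$, then $i$ had probability at most $1/2$, so the bound at most
doubles. \qed
\end{proof}

\begin{lemma}\label{plan-lem}
If $V(\bar s,w_0)>1-\beta$, then there is a $23\eta$-NE from $\bar s$ with payoff
within $8\eta$ of $w_0$.
\end{lemma}
\begin{proof}
Take a plan whose failure probability is below $\beta$, and write $w(\pi)$ for
the promise at node $\pi$. At a failure it may be too late to punish a deviator,
so we arrange to intervene earlier.

\emph{Alarms.} For an internal node $\pi$ and an action $a_i$ in the support of
its move, let $q_i(\pi,a_i)$ be the probability, given $a_i$, that the next node
is a failure. Let $R_i(\pi)$ be the sum of these numbers over the steps leading
to $\pi$. The expectation of $R_i$ at the final leaf equals the failure
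probability. Cut each branch at its first node with $R_i>\eta$ for some $i$, and
call that node an \emph{alarm}. The alarms have total probability
$p\le n\beta/\eta=\eta^2/(4n^2)$. Lemma~\ref{blame-lem}, applied to the cut tree,
gives a map $f$ on the alarms with error probability at most $\eta$.

\emph{The profile.} To \emph{punish} $i$ from $s$ means that the other players
switch to strategies holding $i$ to at most $\mu_i(s)+\eta$. The players follow
the cut tree. At an alarm $\pi$, they punish $f(\pi)$. At a success that is not
an alarm, they play the tuples $x^s$ from the definition of $Z$ for ever. In the
tree and in this resting phase, if a single player uses an action outside the
prescribed support, that player is punished from the next state. In all other
situations play is arbitrary.

Under this profile the promise is a martingale on the cut tree. At a success that
is not an alarm, the payoff is within $7\eta$ of the promise. The other leaves
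have probability at most $\beta+p\le\eta/4$, and there the difference is at most
$4$. So the expected payoff is within $8\eta$ of $w_0$.

\emph{Deviations.} It suffices to consider a pure strategy of one player $i$. Let
$\rho$ be the first node that is a leaf of the cut tree, or at which the action
chosen by $i$ is outside the support or would take $R_i$ above $\eta$. Before
$\rho$, player $i$ uses actions in the support, so $\Eset[w_i(\rho)]=w_{0,i}$.
Two exceptional events have probability at most $\eta$ each:
\begin{itemize}
\item $\rho$ is a failure of the original plan, which has probability
$\Eset[R_i(\rho)]\le\eta$;
\item an alarm $\pi$ with $f(\pi)\ne i$ is reached.
\end{itemize}
Suppose for the moment that $i$ is punished at every alarm, and that $\rho$ is
not a failure of the original plan. Let $s$ be its state. We have
$\mu_i(s)\le\varphi_i(s,x)+\eta$ for every $x$, since the others can play
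$x_{-i}$ and then punish arbitrarily well. There are three cases for the expected
payoff of $i$ from $\rho$.
\begin{itemize}
\item If $\rho$ is internal in the cut tree, then $i$ is punished from the next
state whatever the outcome. This uses the fact that the increase in $R_i$ depends
only on the action of $i$. The payoff is at most
$\varphi_i(s,x)+2\eta\le w_i(\rho)+9\eta$.
\item If $\rho$ is an alarm, it was an internal node or a success of the original
plan. In both cases some $x$ has $\varphi_i(s,x)\le w_i(\rho)+9\eta$. The payoff
is at most $\mu_i(s)+\eta\le w_i(\rho)+11\eta$.
\item Otherwise the resting phase begins. Staying in the supports yields
$b_i(s)$, and leaving them yields at most
$b_i(s)+4\eta\le w_i(\rho)+11\eta$.
\end{itemize}
Payoffs lie in $[0,1]$ and promises exceed $-1$, so each exceptional event adds
at most $2\eta$ to the expectation. Player $i$ thus obtains at most
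$w_{0,i}+15\eta$, which is a gain of at most $23\eta$. \qed
\end{proof}

We now come to the discretisation. Extend $V$ by $0$ outside $Q$. Let $\lambda$
be Lebesgue measure scaled so that $\int k_1\,d\lambda=1$, and define
\[
\tilde V(s,w)=\int k_1(w-u)\,V(s,u)\,\lambda(du).
\]
Averaging \eqref{super-eqn} over translates shows that $\tilde V$ satisfies (C1).

\begin{lemma}\label{discrete-lem}
There is a simple function $B$ that satisfies {\rm(C1)} and
$\tilde V\le B\le\tilde V+\beta/2$ on $S\times W$.
\end{lemma}
\begin{proof}
Let $[u]$ be the point of $h\mathbb Z^n$ nearest to $u$, and define
\begin{align*}
\psi(s,u)&=\textstyle\sum_{t\in S}\min\{V(s,u),V(t,u)\},\\
\hat V(s,w)&=\textstyle\int k_1(w-[u])\,V(s,u)\,\lambda(du),\\
\hat\psi(s,w)&=\textstyle\int k_2(w-[u])\,\psi(s,u)\,\lambda(du).
\end{align*}
On $W$, the functions $\hat V(s,\cdot)$ and $\hat\psi(s,\cdot)$ are linear
combinations of the permitted translates of $k_1$ and $k_2$.

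Below, $O(\cdot)$ hides computable constants that depend only on $n$, and $c_n$
is chosen large enough for the stated bounds involving $C$. We use four facts,
all immediate from the formula for $\kappa$:
\begin{itemize}
\item a cube of radius $5\eta$ has $\lambda$-measure $O(1)$;
\item the derivatives of $k_1$ and $k_2$ of order at most three are
$O(\eta^{-3})$;
\item $k_2(u)\ge(7/16)^{4n}$ if $\|u\|\le3\eta$;
\item $|\nabla k_2|^2\le O(\eta^{-2})\,k_2$.
\end{itemize}
Fix $s$, $w$ and a move $(x,\Delta)$ as in (C1), and write $\Eset$ for $\Eset_x$.
Let
\[
D(u)=|V(s',u)-V(s,u)|,\qquad
\Gamma=\Eset\int k_2(w-[u])\,D(u)\,\lambda(du).
\]
Since $\Eset[\Delta]=0$, Taylor's theorem gives, for any $F$ whose Hessians in
$w$ have operator norm at most $M$ on $W$,
\begin{multline}\label{taylor-eqn}
\Eset[F(s',w+\Delta)]-F(s,w)\ \le\ \Eset[F(s',w)-F(s,w)]\\
+\Eset\big[(\nabla F(s',w)-\nabla F(s,w))\cdot\Delta\big]+M\,\Eset|\Delta|^2 .
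\end{multline}

\emph{The error.} The function $\err=\hat V-\tilde V$ is obtained by integrating
$V(s,u)$ against $k_1(w-[u])-k_1(w-u)$. This kernel and its first two derivatives
in $w$ are $O(h\eta^{-3})$. They vanish unless $\|w-u\|\le2\eta$, in which case
$k_2(w-[u])\ge(7/16)^{4n}$. As $\|\Delta\|\le3$, the first two terms on the right
of \eqref{taylor-eqn} for $F=\err$ are $O(h\eta^{-3})\,\Gamma$. Therefore
$|\err|\le Ch$ and, because $\tilde V$ satisfies (C1),
\begin{equation}\label{error-eqn}
\Eset[\hat V(s',w+\Delta)]-\hat V(s,w)\ \le\
Ch\,\big(\Gamma+\Eset|\Delta|^2\big).
\end{equation}

\emph{The potential.} Suppose $k_2(w-[u])>0$. Then $\|u-w\|\le5\eta$, so
\eqref{super-eqn} applies at $u$ to the move $(x,0)$. Writing $y=V(s,u)$ and
$Y=V(s',u)$, this says that $\Eset[Y]\le y$.

Each function $z\mapsto\min\{z,V(t,u)\}$ is concave and non-decreasing, so no
term of $\psi$ increases in expectation. The term $t=s$ has its corner exactly at
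$y$. It decreases by $\Eset[\max\{y-Y,0\}]$, which is at least
$\frac12\Eset|Y-y|$ because $\Eset[Y]\le y$. Hence
$\Eset[\psi(s',u)]-\psi(s,u)\le-\frac12\Eset[D(u)]$. Integrating, the first term
on the right of \eqref{taylor-eqn} for $F=\hat\psi$ is at most $-\Gamma/2$.

For the second term, we have $|\psi(s',u)-\psi(s,u)|\le|S|\,D(u)$. The fourth
fact above and the AM--GM inequality give
\[
|S|\,|\nabla k_2|\,|\Delta|\ \le\ \tfrac14k_2+O(\eta^{-2})\,|S|^2|\Delta|^2 .
\]
Evaluate this at $w-[u]$, multiply by $D(u)\le1$ and integrate over
$\|u-w\|\le5\eta$. This bounds the second term by
$\Gamma/4+O(\eta^{-2})|S|^2\,\Eset|\Delta|^2$. The Hessian of $\hat\psi$ is
$O(\eta^{-3}|S|)$. Altogether, $0\le\hat\psi\le C|S|$ and
\begin{equation}\label{potential-eqn}
\Eset[\hat\psi(s',w+\Delta)]-\hat\psi(s,w)\ \le\
-\Gamma/4+C|S|^2\,\Eset|\Delta|^2 .
\end{equation}

\emph{The combination.} Let $\gamma=\beta/(20n)$ and $\alpha=\gamma/(2C|S|^2)$.
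By \eqref{mesh-eqn}, $Ch\le\alpha/4\le\gamma/8$. Define
\[
B(s,w)=\hat V(s,w)+Ch+\alpha\,\hat\psi(s,w)+\gamma\,(9n-|w|^2).
\]
We have $\Eset|w+\Delta|^2=|w|^2+\Eset|\Delta|^2$. With \eqref{error-eqn} and
\eqref{potential-eqn}, this gives
\[
\Eset[B(s',w+\Delta)]-B(s,w)\ \le\
(Ch-\alpha/4)\,\Gamma+(Ch-\gamma/2)\,\Eset|\Delta|^2\ \le\ 0,
\]
which is (C1). On $W$,
\[
0\ \le\ B-\tilde V\ \le\ 2Ch+\alpha C|S|+9n\gamma\ \le\ 10n\gamma\ =\ \beta/2 .
\]
Finally, each grid cell has $\lambda$-measure $O(1)$ and $\alpha|S|\le1$. All
coefficients of $B$ are therefore $O(1)$, and $B$ is simple. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{cert-thm}]
Part (a) is Lemma~\ref{sound-lem}. For (b), take $B$ from
Lemma~\ref{discrete-lem}. It satisfies (C0) and (C1). If $s\in Z$, then
$V(s,u)=1$ whenever $\|u-b(s)\|\le2\eta$, which gives (C2). If $u$ is within
$2\eta$ of $K$, then $V(\bar s,u)\le1-\beta$, as otherwise Lemma~\ref{plan-lem}
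would give a $23\eta$-NE with payoff within $10\eta$ of $K$. Hence
$\tilde V(\bar s,w+e)\le1-\beta$ for $w\in K$ and $e\in[0,\eta]^n$, which gives
(C3). \qed
\end{proof}

\section{Complexity of the Model Checking Algorithm}\label{complexity-app}

We use the following standard results. The first-order theory of the reals has
effective quantifier elimination~\cite{BPR06}, and its existential fragment is in
PSPACE~\cite{Can88}. For a fixed number of variables and fixed degree, one can
decide a system of polynomial constraints in polynomial time, and approximate a
solution to polynomially many bits~\cite{BPR06}.

For a stopping game, let $p_{\min}$ be the least positive transition probability
and let $H=|S|\,p_{\min}^{-|S|}$. Play cannot be confined to any non-empty set of
non-absorbing states. The states can therefore be ranked so that, from a
non-absorbing state, every action tuple leads to a lower rank with probability at
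least $p_{\min}$. Hence the expected time to absorption is at most $H$ under
every profile. Note that $\log H$ is polynomial in the input size.

\begin{lemma}\label{punish-lem}
The values $\hat\mu$ can be computed in polynomial space. For stopping games with
fixed $n$ and $m$, they can be obtained by approximating to within $\eta/2$ the
values of $n$ turn-based zero-sum stochastic reachability games, constructed in
time polynomial in the input size and $1/\eta$.
\end{lemma}
\begin{proof}
Fix a player $i$ and let
$F_s(y)=\min_{x_{-i}}\max_{a_i}\Eset_x[y(s')\mid a_i]$. This is the value of the
one-step game in which the other players announce $x_{-i}$ and $i$ responds.

\emph{General games.} Consider one SCC, with common label $c$ for player $i$, and
treat the states outside it as absorbing with given payoffs. After subtracting
$c$, this is a recursive game whose one-step games have bounded payoffs and have
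values. Everett's theorem~\cite{Eve57} states that such a game has a value, equal
to the coordinatewise infimum of the vectors $y$ satisfying, for every $s$ in the
SCC,
\[
F_s(y)\le y(s),\qquad\text{with strict inequality if }y(s)<c .
\]
Each such $y$ is guaranteed by always choosing the minimising $x_{-i}$, which
needs no correlation. Conversely, against fixed strategies $\sigma_{-i}$, player
$i$ knows $x_{-i}$ at every step. So if the given payoffs are the values $\mu_i$,
the value of the recursive game is $\mu_i$.

The displayed condition is existential in $y$ and the $x_{-i}$. Binary search
therefore approximates the value to within $\eta/|S|$ in polynomial space. We
treat the SCCs from the bottom up. Values are $1$-Lipschitz in the given payoffs,
so the total error is at most $\eta$.

\emph{Stopping games.} The monotone map $F$ has a fixed point $y$ with $y=b_i$ on
the absorbing states. By optional stopping, $y=\mu_i$ and the minimisers form an
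optimal memoryless punishment. We round it in two steps.

First, delete the probabilities below $\theta=\eta/(4nmH)$ and renormalise. By
coupling, this changes the payoff of any strategy of $i$ by at most
$nm\theta H=\eta/4$.

Second, let $\xi=\eta/(16n|S|)$, round each positive probability down to a power
of $1-\xi$ and renormalise. Player $i$ has a pure memoryless best response. Under
any such response, each transition probability changes by a factor between
$(1-\xi)^n$ and $(1-\xi)^{-n}$. The absorption probabilities of a Markov chain
are ratios of polynomials of degree at most $|S|$ in its transition
probabilities, with non-negative coefficients~\cite[Chapter~6]{FW84}. The payoff
thus grows by a factor of at most $(1-\xi)^{-2n|S|}\le1+\eta/4$.

In each state there are $O(\xi^{-1}\log(1/\theta))^{nm}$ possible rounded tuples,
each of polynomial bit size. Form the turn-based game in which the minimiser
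picks one of them, the maximiser picks $a_i$, and the next state is then drawn.
An absorbing state $s$ leads to the target with probability $b_i(s)$. This game
has optimal pure memoryless strategies, so its value lies between $\mu_i$ and
$\mu_i+\eta/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{general-thm}]
By Lemma~\ref{punish-lem} we can compute $\hat\mu$. Each test in the computation
of $Z$ is an existential sentence in at most $nm$ variables. The existence of a
simple certificate is a first-order sentence over the reals. With
Theorem~\ref{cert-thm}, this proves decidability.

Now fix $n$ and $m$. On each cell of the grid $h\mathbb Z^n$, a simple function
is a polynomial of degree at most $8n$, whose coefficients are linear in the
unknown coefficients of $B$. Split each of (C0)--(C3) according to the state and
to the cells containing the points at which $B$ is evaluated. There are at most
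$2m^n+1$ such points, so there are polynomially many \emph{pieces}.

Each piece is a universal statement of bounded degree in a bounded number of
variables. It has a bounded number of parameters, namely the coefficients of the
local polynomials, the corners of the cells and the relevant numerical data of
the instance. Up to the values of these parameters, only finitely many statements
occur. By quantifier elimination, each is equivalent to a quantifier-free formula
of bounded size in its parameters. The existence of a simple certificate is thus
an existential sentence of polynomial size, which can be decided in polynomial
space. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{stopping-thm}]
We obtain $\hat\mu$ from Lemma~\ref{punish-lem}, as $\eps/52\le\eta/2$, and then
compute $Z$ in polynomial time. Let $\zeta=\beta/(8(H+2))$. Call $B$ a
\emph{$\zeta$-certificate} if it satisfies the inequalities on $B$ in (C0)--(C3)
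up to an additive error $\zeta$.

A $\zeta$-certificate is still sound. In the proof of Lemma~\ref{sound-lem}, stop
at time $T$ or at absorption, whichever comes first. This takes at most $H$ steps
in expectation, and absorbing states belong to $Z$. Hence
\[
B(\bar s,w_0)\ \ge\ 1-\beta/4-\zeta(H+1)\ >\ 1-\beta/2+\zeta,
\]
which is again a contradiction.

Let $M$ be the number of coefficients of a simple function. Let
$P\subseteq[-C-1,C+1]^M$ be the convex set of coefficient vectors of
$(\zeta/2)$-certificates. The basis functions are bounded by $9n$ on $W$. So if a
simple certificate exists, then $P$ contains a cube of radius $\zeta/(36nM)$.

We run the ellipsoid method~\cite[Theorem~3.2.1]{GLS88} on $P$. Points outside
the box are separated directly. For a rational point $z$ in the box, we test each
of the polynomially many pieces for an inequality violated by more than $\zeta$.
Each test involves a fixed number of variables and takes polynomial time. If
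there is no such inequality, then $z$ is a $\zeta$-certificate and we reject.

Otherwise, the normal vector $\nu$ of the violated inequality satisfies
$\nu\cdot(z'-z)<-\zeta/2$ for all $z'\in P$. We compute a rational vector within
$\ell_1$-distance $\zeta/(8(C+1))$ of $\nu$, and this still separates $z$ from
$P$.

Since $M$ and $\log(1/\zeta)$ are polynomial, after polynomially many steps we
have either rejected or shown that $P$ is too small to contain the cube. In the
second case there is no simple certificate, and we accept. This is correct by
Theorem~\ref{cert-thm}(b). \qed
\end{proof}

\end{document}
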